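# A cube-root law for the price of unknown marginals in tests of independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resampling tests of independence are usually judged against an oracle that knows both marginal distributions, and hence the null law of the test statistic. We determine how closely this oracle can be approached when the statistic is arbitrary, with no conditions on dimension, moments or the form of dependence. Suppose that the oracle has total error probability at most $\varepsilon$ with $m\ge3$ i.i.d. pairs, and that $n=\kappa m$ pairs are available. For $\kappa\ge2$, the best total error that can be guaranteed for every statistic without knowing the marginals is at least $\varepsilon^{\kappa/3}$. When $\varepsilon\ge m^{-1/2}$, a test built from Half-Permutation resamples attains this bound up to a factor $\{C\log(e/\varepsilon)\}^{\kappa/3}$. For indicator statistics that always equal one under the alternative, the optimal error converges to exactly $\varepsilon^{\kappa/3}$ as $m\to\infty$ with $\kappa$ and $\varepsilon$ fixed, while the oracle achieves $\varepsilon^{\kappa}$ from the same data. In that case we also find the limiting minimax power at every level up to $1/3$. At $\kappa=2$ the optimal error has order $\varepsilon^{2/3}+1/m$, and for $\kappa<2$ no nontrivial guarantee exists. Finally, for a given statistic and $\liminf\kappa>2$, Half-Permutation estimates the oracle null law consistently under all alternatives if and only if it does so under the null.

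## 1. Introduction.

A test of independence consists of a statistic and a critical value. Many statistics are available, including distance covariance (Székely et al., 2007), its metric and kernel versions (Gretton et al., 2007, Lyons, 2013), and estimates of mutual information (Berrett and Samworth, 2019). Their null distributions depend on the unknown marginals. It is therefore common to study the *oracle* test, whose critical value is computed from the true marginals (e.g., Albert et al., 2022), and then to argue that resampling does about as well.

Such arguments use the structure of the statistic. Hoeffding (1952) and Romano (1989) rely on convergence of the permutation distribution. Berrett et al. (2021), Kim et al. (2022) and Domingo-Enrich et al. (2025) obtain optimal separation rates from moment bounds for permuted U- and V-statistics. Edelmann (2026) uses the spectra of the distance matrices.

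Our starting point is a recent paper on generalized distance correlation, cited as [HP]. It introduces the *Half-Permutation* procedure, which pairs the $X$'s from one half of the sample with the $Y$'s from the other half. Each resample is an exact sample from the product of the marginals, whatever the true dependence. Under marginal moment conditions, [HP] proves by Gaussian approximation that this calibration is equivalent to the oracle in every dimension. Its Remark 7 suggests applying the procedure to other measures of dependence.

This leaves a basic question open. If all that is known about a statistic is that it works when the marginals are given, what can be achieved when they are not? Suppose that the oracle's two error probabilities sum to at most $\varepsilon$ with $m\ge3$ pairs. Let $\mathsf R_{n,m}(\varepsilon)$ be the smallest sum of errors that can be guaranteed, for every statistic, with $n=\kappa m$ pairs and unknown marginals. Our main result is

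$$
\varepsilon^{\kappa/3}\le \mathsf R_{n,m}(\varepsilon)\le \{C\varepsilon\log(e/\varepsilon)\}^{\kappa/3}
\qquad(\kappa\ge2,\ \ m^{-1/2}\le\varepsilon<1).\tag{1.1}
$$

At $\kappa=2$ the exact order is $\varepsilon^{2/3}+1/m$ for all $\varepsilon\in(0,1)$. With one observation fewer, $\mathsf R_{n,m}(\varepsilon)=1$. Thus, in the range of (1.1), the threshold for recovering the oracle's error exponent is three times the oracle's sample size, while the threshold for consistency is two times.

For indicator statistics that always equal one under the alternative, the lower bound in (1.1) is the exact limit as $m\to\infty$. The oracle can achieve error $\varepsilon^\kappa$ from the same $n$ pairs in this case, so ignorance of the marginals replaces that guarantee by its cube root.

The lower bounds apply to all tests, and the upper bounds are attained by Half-Permutation. The key fact is that the average of the Half-Permutation p-values over all halves may be *squared*. It remains a p-value up to a constant factor and an additive $O(1/m)$, for every statistic. Beyond the worst case, we show that for a given statistic and $\liminf\kappa>2$, consistency of Half-Permutation under the null already implies consistency under every alternative.

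The closest impossibility results that we know are those of Kim and Barber (2023) and Luo and Barber (2024) on testing properties of learning algorithms. Their power bounds also have a ratio of sample sizes in the exponent. They concern different hypotheses, and restrict the test to black-box calls. Our lower bounds allow the test to know the statistic completely.

Section 2 formulates the problem. Section 3 develops the null theory, and Section 4 contains the main results. Section 5 gives examples and Section 6 concludes. All proofs are in the Appendix.

We write $[n]=\{1,\dots,n\}$, $\mathbb I\{\cdot\}$ for an indicator, $\mathfrak S_n$ for the symmetric group and $\mathrm{KL}$ for Kullback–Leibler divergence. The letter $C$ denotes absolute constants. Throughout, $m\ge3$, $\kappa=n/m$ and $0<\varepsilon<1$.

## 2. Oracle calibration and its price.

### 2.1. The oracle.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. from a law $P$ on $\mathbb R^p\times\mathbb R^q$ with marginals $P_X$ and $P_Y$. A *statistic* is any measurable real function $T$ of $m$ pairs. We also write $T$ for its value on a sample from $P$, and $T^\circ$ for its value on a sample from $P_X\times P_Y$. The oracle knows $S(t)=\mathbb P(T^\circ\ge t)$ and rejects for large $T$. At any level, its two error probabilities sum to at least

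$$
\mathcal E(T,P)=\inf_{t\in\mathbb R}\{\mathbb P(T^\circ\ge t)+\mathbb P(T<t)\}.
$$

Our power guarantees assume only that $\mathcal E(T,P)$ is small.

### 2.2. Minimax formulation.

A test is a function $\psi\in[0,1]$ of the $n$ pairs. Its size is $\operatorname{size}(\psi)=\sup_Q\mathbb E_Q\psi$, where $Q$ ranges over all product laws. Define

$$
\beta_{n,m}(\alpha,\varepsilon)=\sup_T\ \inf_{\operatorname{size}(\psi)\le\alpha}\ \sup_{P:\,\mathcal E(T,P)\le\varepsilon}\mathbb E_P(1-\psi),
$$

$$
\mathsf R_{n,m}(\varepsilon)=\sup_T\ \inf_\psi\Big\{\operatorname{size}(\psi)+\sup_{P:\,\mathcal E(T,P)\le\varepsilon}\mathbb E_P(1-\psi)\Big\}.
$$

The outer supremum includes the dimensions, and an empty supremum is zero. The test may depend on $T$ and $\varepsilon$ in any way.

We write $\beta^\circ_{n,m}$ and $\mathsf R^\circ_{n,m}$ for the same quantities in the *noiseless* problem. There, $T$ takes values in $\{0,1\}$ and $P$ ranges over the laws satisfying

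$$
\mathbb P(T=1)=1,\qquad \mathbb P(T^\circ=1)\le\varepsilon.\tag{2.1}
$$

Clearly $\beta^\circ_{n,m}\le\beta_{n,m}$ and $\mathsf R^\circ_{n,m}\le\mathsf R_{n,m}$.

### 2.3. Half-Permutation.

Let $n\ge2m$. For $m$-tuples $I=(i_k)$ and $J=(j_k)$, each with distinct entries in $[n]$, put

$$
T(I,J)=T\{(X_{i_1},Y_{j_1}),\dots,(X_{i_m},Y_{j_m})\}.
$$

Under $\mathbb P^*$ and $\mathbb E^*$, the data are fixed and $(I,J)$ is a uniformly random pair of *disjoint* tuples, with underlying sets $(A,B)$. Define

$$
\hat S(t)=\mathbb P^*\{T(I,J)\ge t\},\qquad \hat p_I=\hat S\{T(I,I)\},\qquad \bar p=\mathbb E^*\hat p_I .
$$

For $n=2m$, $\hat S$ is the tail of the resampling distribution of [HP]. That paper compares it with a rescaled full-sample statistic. An arbitrary statistic has no known scaling, so we compare it with intact subsamples of size $m$.

Disjointness gives $\mathbb E_P\hat S(t)=S(t)$ for every $P$. Since $\hat p_I\le\hat S(t)+\mathbb I\{T(I,I)<t\}$ for every $t$, it follows that

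$$
\mathbb E_P\,\bar p\le\mathcal E(T,P).\tag{2.2}
$$

## 3. Null theory for arbitrary statistics.

Half-Permutation resamples do not come from a group, so the usual proof of validity does not apply. Restricted permutation schemes can indeed be invalid (Southworth et al., 2009, Ramdas et al., 2023). The following lemma takes the place of the group argument.

**LEMMA 3.1.** *Let $n\ge2m$, and let $h$ be a function of two $m$-subsets of $[n]$. Let $\bar h$ and $\operatorname{Var}(h)$ be its mean and variance when the two subsets are independent and uniform. If $\tau$ is uniform on $\mathfrak S_n$, then each of $\mathbb E^*h(A,\tau A)$ and $\mathbb E^*h(A,\tau B)$ has mean $\bar h$ and variance at most $\operatorname{Var}(h)/(n-1)$.*

Under the null, then, a function that ignores the pairing has nearly the same average over intact and over decoupled subsamples. A first consequence is that a single Half-Permutation p-value is asymptotically valid, uniformly over statistics and distributions.

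**THEOREM 3.2.** *Let $n\ge2m$ and $I_0=(1,\dots,m)$. For every statistic, every product law and every $\alpha\in(0,1)$,*

$$
\mathbb P(\hat p_{I_0}\le\alpha)\le\alpha+1.2\,(n-1)^{-1/3}.
$$

Much more is true after averaging. Let $\bar p_\tau$ be the value of $\bar p$ on the data $(X_i,Y_{\tau(i)})_{i\le n}$.

**THEOREM 3.3.** *Let $n=2m$. For every statistic, every fixed data set and every $x\ge0$,*

$$
\mathbb P_\tau(\bar p_\tau\le x)\le 2^{17}x^2+32/m,\tag{3.1}
$$

*where $\tau$ is uniform on $\mathfrak S_n$. The same bound therefore holds for $\mathbb P(\bar p\le x)$ under every product law.*

**REMARK 1.** An average of arbitrary p-values satisfies only the bound $2x$ (Rüschendorf, 1982). The square in (3.1) comes from complementary halves. Their p-values are not independent, because they share the same resampling distribution. The lower bounds below imply that neither the exponent $2$ nor the order $1/m$ can be improved.

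## 4. Optimal calibration.

### 4.1. The procedure and its power.

For a sample of $2m$ pairs, let $p^\dagger=\mathbb P_\tau(\bar p_\tau\le\bar p)$. This is an ordinary permutation p-value, so it is valid in finite samples. Theorem 3.3 gives the deterministic inequality

$$
p^\dagger\le2^{17}\bar p^{\,2}+32/m.\tag{4.1}
$$

For $n\ge2m$, the test is as follows.

1. For each $j\in[n]$, compute $p_j^\dagger$ from the pairs $j,\dots,j+2m-1$, with indices read modulo $n$.
2. With $f(u)=2/[u\{2+\log(1/u)\}^2]$, set
$$
E_n=\prod_{j=1}^n f(p_j^\dagger)^{1/(2m)},\qquad \psi_\alpha=\mathbb I\{E_n\ge1/\alpha\}.
$$

The function $f$ decreases on $(0,1]$ and integrates to one, so it is a calibrator in the sense of Vovk and Wang (2021). The procedure does not use $\varepsilon$.

**THEOREM 4.1.** *Let $n\ge2m$ and $\alpha\in(0,1)$. For every statistic, $\operatorname{size}(\psi_\alpha)\le\alpha$. If $\mathcal E(T,P)\le\varepsilon$ and $\varepsilon\ge m^{-1/2}$, then*

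$$
\mathbb E_P(1-\psi_\alpha)\le\alpha^{-1/2}\{C\varepsilon\log(e/\varepsilon)\}^{\kappa/2}.
$$

### 4.2. The cube-root law.

Define

$$
\Psi_\alpha(x)=\begin{cases}\dfrac23\sqrt{\dfrac{x}{3\alpha}},&0\le x\le3\alpha,\\[2mm] 1-\alpha/x,&x>3\alpha.\end{cases}
$$

**THEOREM 4.2.** *The following bounds hold, even when $p=q=1$.*

*(i) If $n\ge2m$, then $\mathsf R^\circ_{n,m}(\varepsilon)\ge\varepsilon^{\kappa/3}$, and $\beta^\circ_{n,m}(\alpha,\varepsilon)\ge\Psi_\alpha(\varepsilon^\kappa)$ for $0<\alpha\le1/3$.*

*(ii) If $n<2m$, then $\mathsf R^\circ_{n,m}(\varepsilon)=1$, and $\beta^\circ_{n,m}(\alpha,\varepsilon)=1-\alpha$ for $0<\alpha<1$.*

*(iii) $\mathsf R^\circ_{2m,m}(\varepsilon)\ge1/(15m)$.*

Combining the upper and lower bounds gives our main result.

**THEOREM 4.3.** *If $n\ge2m$ and $\varepsilon\ge m^{-1/2}$, then*

$$
\varepsilon^{\kappa/3}\le\mathsf R_{n,m}(\varepsilon)\le\{C\varepsilon\log(e/\varepsilon)\}^{\kappa/3}.
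$$

*For every $\varepsilon\in(0,1)$, we have $\mathsf R_{n,m}(\varepsilon)=1$ when $n<2m$, and*

$$
C^{-1}(\varepsilon^{2/3}+1/m)\le\mathsf R_{2m,m}(\varepsilon)\le C(\varepsilon^{2/3}+1/m).
$$

**REMARK 2.** The construction behind Theorem 4.2 explains the exponent. Independent data can fit the alternative by chance, with some probability $w$. Dependent data can have misleading marginal samples, with some probability $s$. The oracle's null experiment involves $m$ pairings but $2m$ independent marginal draws, so its error is $w^{1/\kappa}s^{2/\kappa}$. This gives the constraint $ws^2=\varepsilon^\kappa$, and balancing $w=s$ gives the cube root.

### 4.3. Exact minimax power.

In the noiseless problem the lower bounds are attained in the limit, including their constants.

**THEOREM 4.4.** *Fix $\varepsilon\in(0,1)$ and $\alpha\in(0,1/3]$. Let $m\to\infty$ with $n\ge2m$ and $n/m\to\kappa_0<\infty$. Then*

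$$
\beta^\circ_{n,m}(\alpha,\varepsilon)\to\Psi_\alpha(\varepsilon^{\kappa_0}),\qquad \mathsf R^\circ_{n,m}(\varepsilon)\to\varepsilon^{\kappa_0/3}.
$$

**REMARK 3.** Under (2.1), an oracle holding all $n$ pairs can reject when $T(I,I)=1$ for every $I$. This test has power one. Its type I error is at most $\varepsilon^\kappa$, by Lemma A.1 applied to the cyclic windows of length $m$. Theorem 4.4 thus compares known and unknown marginals at the same sample size.

### 4.4. Oracle equivalence for a given statistic.

For many statistics the worst case does not occur. Fix $T$ and $Q=P_X\times P_Y$, and let $\phi=\mathbb I\{T(I_0,I_0)\ge t\}$ be the oracle test of level $S(t)$. Call a test on $k\ge m$ pairs *exact* if, for every data set, its average over separate permutations of the $X$'s and the $Y$'s equals $S(t)$. Randomized permutation tests of that level are exact, whichever statistic they use. Put

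$$
d_k(t)=\inf\{\mathbb E_Q|\psi-\phi|:\ \psi\text{ is an exact test on }k\text{ pairs}\}.
$$

This quantity involves only the null law.

**THEOREM 4.5.** *Let $n\ge2m$, and let $V(t)$ be the supremum of $\mathbb E_P\{\hat S(t)-S(t)\}^2$ over all $P$ with marginals $P_X$ and $P_Y$. Then*

$$
d_n(t)^2\le\mathbb E_Q\{\hat S(t)-S(t)\}^2\le V(t)\le d_m(t).
$$

*If $\kappa>2$, then also $V(t)\le d_n(t)^\gamma$, where $\gamma=\log(\kappa/2)/\log(e\kappa)$.*

**COROLLARY 4.6.** *Let $m\to\infty$, with the statistic and the marginals depending on $m$. If $\liminf n/m>2$, the following are equivalent:*

*(i) $\sup_t d_n(t)\to0$;*

*(ii) $\sup_t|\hat S(t)-S(t)|\to0$ in probability under $Q$;*

*(iii) the same convergence holds uniformly over all $P$ with the given marginals.*

*For any $n\ge2m$, the condition $\sup_t d_m(t)\to0$ implies (iii).*

**REMARK 4.** Suppose that $T$ does not depend on the order of the pairs. The proof shows that $d_m(t)$ is then the mean absolute error of the ordinary permutation tail under the null. So every theorem on consistency of the permutation distribution under the null yields consistency of Half-Permutation under all alternatives. In [HP], the passage to alternatives uses a joint Gaussian approximation specific to generalized distance covariance.

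### 4.5. Practical implementation.

The exhaustive averages are not needed. In each window of $2m$ pairs, draw $M=\lceil\sqrt m\rceil$ intact halves and $M$ decoupled halves, all independently. Let $K$ count the indices $b\le M$ for which the $b$th decoupled value of $T$ is at least the $b$th intact value. Set $\tilde p=(1+K)/(1+M)$.

**COROLLARY 4.7.** *Theorem 4.1 remains true if $p^\dagger$ is replaced in each window by $\min\{1,\,10\cdot2^{17}\tilde p^{\,2}+32/m\}$. This test uses $2n\lceil\sqrt m\rceil$ evaluations of $T$.*

These constants are not optimized, and this version is conservative in small samples. The permutation calibration of Section 4.1 does not use them.

## 5. Examples.

We give analytic illustrations and report no simulations.

**EXAMPLE 1.** Let $T$ be the sample generalized distance correlation, with $m\ge4$. Theorems 3.2, 3.3, 4.1 and 4.5 apply without moment conditions and without assuming negative type. When the conditions of [HP] hold, their test has the advantage of matching the oracle at the full sample size. Theorem 4.2 shows that this conclusion cannot extend to all statistics, by any method.

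**EXAMPLE 2.** Let $T$ indicate that some function in a class $\mathcal F$ maps $X_i$ to $Y_i$ for all $i\le m$, and assume that this event is measurable. If $Y$ is a function of $X$ from $\mathcal F$, then (2.1) holds with $\varepsilon$ any bound on the probability of fitting independent responses. The test constructed for Theorem 4.4 needs no information about the complexity of $\mathcal F$.

**EXAMPLE 3.** Let $X$ and $Y$ be jointly Gaussian and standard in $\mathbb R^p$, with cross-covariance $\rho I_p$ and $\rho>0$. Take $T=m\bar X^\top\bar Y$. Chebyshev's inequality at $t=\rho p/2$ gives $\mathcal E(T,P)\le12/(\rho^2p)$. Hence $\psi_\alpha$ is consistent when $m\to\infty$ and $\rho^2p\to\infty$. The ordinary permutation test based on $T$ has trivial power, because permuting the $Y$'s leaves $T$ unchanged.

**EXAMPLE 4.** Let $X$ and $Y$ be uniform signs, $T=\prod_{i\le m}X_iY_i$ and $n=2m$. Under independence, $\operatorname{Var}\hat S(1)=1/\{4\binom{2m}{m}\}$. When $X=Y$, we have $\hat S(1)=\mathbb I\{\prod_{i\le n}X_i=1\}$. So the equivalence in Corollary 4.6 fails at $\kappa=2$.

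## 6. Conclusion.

Over all statistics, the error exponent attainable with unknown marginals is $n/(3m)$ times that of an oracle using $m$ pairs, provided $n\ge2m$ and $\varepsilon\to0$ with $\varepsilon\ge m^{-1/2}$. Half-Permutation attains this exponent, and in the noiseless problem it attains the exact limiting power at levels up to $1/3$. The statistics in the lower bounds are artificial. They delimit what a general theory can promise, and do not describe typical measures of dependence.

Two questions remain for $\kappa>2$. We do not know whether the logarithm in (1.1) is needed outside the noiseless problem, and we have not determined the risk when $\varepsilon$ is much smaller than $m^{-1/2}$.

## APPENDIX

For fixed data and $m$-subsets $A,B$ of $[n]$, let $T_{A,B}$ be the random variable $T(I,J)$, where $I$ and $J$ are independent uniform orderings of $A$ and $B$. A subscript $\tau$ refers to the data $(X_i,Y_{\tau(i)})_{i\le n}$. Thus

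$$
\hat S_\tau(t)=\mathbb E^*h_t(A,\tau B),\qquad h_t(A,B)=\mathbb P(T_{A,B}\ge t).\tag{A.1}
$$

Under a product law, applying an independent uniform $\tau$ does not change the law of the data. It therefore suffices to prove null bounds for fixed data and random $\tau$. Lemmas A.1–A.3 are stated after the references.

### A.1. Proof of Theorem 3.2.

By exchangeability of the pairs, we may replace $I_0$ by a uniform tuple $I$. Then $I$ and $\tau I$ are independent uniform tuples, so $Z=T(I,\tau I)$ satisfies $\mathbb P(Z\ge t)=\bar h_t$.

Let $\eta=\{2(n-1)\}^{-1/3}$. We may assume $\alpha+\eta<1$. Let $t_0$ be the largest value of $Z$ with $\bar h_{t_0}\ge\alpha+\eta$, so that $\mathbb P(Z>t_0)\le\alpha+\eta$. If $Z\le t_0$ and $\hat S_\tau(Z)\le\alpha$, then $\hat S_\tau(t_0)\le\bar h_{t_0}-\eta$. By (A.1), Lemma 3.1 and Chebyshev's inequality, this has probability at most $1/\{4(n-1)\eta^2\}=\eta/2$. The result follows since $3\eta/2\le1.2(n-1)^{-1/3}$. ∎

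### A.2. Proof of Theorem 3.3.

Put $y=128x$. The bound is trivial for $y\ge1$, and the case $x=0$ follows by letting $x\downarrow0$. So assume $0<y<1$.

For each pair of sets, let $\xi(A,B)$ be the largest value of $T_{A,B}$ with $\mathbb P\{T_{A,B}\ge\xi(A,B)\}\ge y$. Then

$$
\mathbb P\{T_{A,B}>\xi(A,B)\}\le y.\tag{A.2}
$$

Choose $t_0$ so that, among all pairs of $m$-subsets, at least a quarter satisfy $\xi\ge t_0$ and at most a quarter satisfy $\xi>t_0$. Apply Lemma 3.1 and Chebyshev's inequality to these two indicators. Outside a set of $\tau$ of probability $32/(n-1)\le 32/m$,

$$
\mathbb P^*\{\xi(A,\tau B)\ge t_0\}\ge\tfrac18,\qquad \mathbb P^*\{\xi(A,\tau A)>t_0\}\le\tfrac38.\tag{A.3}
$$

Suppose that (A.3) holds and $\bar p_\tau\le x$. The first inequality in (A.3) gives $\hat S_\tau(t_0)\ge y/8=16x$. Since

$$
\bar p_\tau\ge\hat S_\tau(t_0)\,\mathbb P^*\{T(I,\tau I)\le t_0\},
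$$

the last probability is at most $1/16$. The second inequality in (A.3) now gives

$$
\mathbb P^*\{T(I,\tau I)>\xi(A,\tau A)\}\ge1-\tfrac1{16}-\tfrac38=\tfrac9{16}.
$$

The same holds with $(J,B)$ in place of $(I,A)$. Consequently

$$
W(\tau):=\mathbb P^*\{T(I,\tau I)>\xi(A,\tau A),\ T(J,\tau J)>\xi(B,\tau B)\}\ge\tfrac18 .
$$

Now let $\tau$ and $(I,J)$ both be random. Given $A$ and $\tau A$, the tuples $I,\tau I,J,\tau J$ are independent uniform orderings of their sets. Hence $\mathbb E_\tau W(\tau)\le y^2$ by (A.2). Markov's inequality gives $\mathbb P_\tau(W\ge1/8)\le8y^2=2^{17}x^2$. ∎

### A.3. Proofs of Theorem 4.1 and Corollary 4.7.

Each observation lies in exactly $2m$ windows, so Lemma A.1 applies with weights $1/(2m)$. Under a product law, $\mathbb Ef(p_j^\dagger)\le\int_0^1f=1$. Thus $\mathbb EE_n\le1$, and the size is at most $\alpha$ by Markov's inequality.

Under $P$, inequalities (2.2) and (4.1) give

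$$
\mathbb E_P\sqrt{p_j^\dagger}\le C(\varepsilon+m^{-1/2})\le 2C\varepsilon .
$$

We have $f(u)^{-1/2}=\sqrt2\,H(\sqrt u)$, where $H(v)=v\log(e/v)$ is concave and increasing on $[0,1]$ with $H(0)=0$. Jensen's inequality yields $\mathbb E_Pf(p_j^\dagger)^{-1/2}\le CH(\varepsilon)$. By Markov's inequality and Lemma A.1,

$$
\mathbb P(E_n<1/\alpha)\le\alpha^{-1/2}\,\mathbb E_PE_n^{-1/2}\le\alpha^{-1/2}\{CH(\varepsilon)\}^{n/(2m)}.
$$

This proves the theorem.

For the corollary, note that $K$ is $\mathrm{Binomial}(M,\bar p)$ given the data. We have $(K+2)(K+3)\le6(K+1)^2$ and

$$
\mathbb E\Big[\frac1{(K+1)(K+2)(K+3)}\,\Big|\,\bar p\Big]\le\frac1{(M+1)^3\bar p^{\,3}}.
$$

Hence $\mathbb P(\tilde p\le x\mid\bar p)\le\min(1,6x^3/\bar p^{\,3})$. Under a product law, Theorem 3.3 gives

$$
\mathbb P(\tilde p\le x)\le\int_0^1\mathbb P\{\bar p\le x(6/u)^{1/3}\}\,du\le10\cdot2^{17}x^2+32/m.
$$

So the replacement is a valid p-value. Also $\mathbb E_P\tilde p\le\varepsilon+m^{-1/2}$. The argument above now applies unchanged, with the random draws in each window treated as one further independent variable in Lemma A.1. ∎

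### A.4. Proof of Theorem 4.2.

We use the statistic $T_N$ and the terminology of Lemma A.2. We let $N\to\infty$ with all other parameters fixed. Every $o(1)$ below is uniform over tests.

*Proof of (i).* Fix $w,s\in(0,1]$ with $ws^2<\varepsilon^\kappa$, and put $\theta=w^{1/n}$ and $\lambda=s^{1/n}$. Given a set of *allowed* pairs in $[N]^2$, let $g_0(u,v)$ indicate that all the pairs $(u_k,v_k)$ are allowed. Consider two random models.

*Model 0.* The label law $\Pi$ is uniform on $[N]^2$. Each pair is allowed independently with probability $\theta$, and the pattern is $g_0$. Every resulting law is a product law.

*Model 1.* Draw $\sigma$ uniformly from $\mathfrak S_N$, and let $\Pi$ be uniform on the graph of $\sigma$. Pairs on this graph are allowed, and all other pairs are allowed independently with probability $\theta$. Independently, *mark* each element of $[N]$ with probability $\lambda$. Call a configuration $(u,v)$ *linked* if $v_l=\sigma(u_k)$ for some $k,l$. The pattern $g_1$ equals $g_0$ if the configuration is linked, or if all $2m$ labels $u_k,\sigma^{-1}(v_k)$ are marked. Otherwise $g_1=0$.

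In Model 1, $T_N=1$ almost surely on a sample from $P$. Let $a_N=\mathbb P(T_N^\circ=1)$, which is a function of the random model. In two independent samples from $P_X\times P_Y$, the $4m$ labels of the form $u_k,\sigma^{-1}(v_k)$ are distinct with probability $1-o(1)$. Hence

$$
\mathbb Ea_N\to\theta^m\lambda^{2m},\qquad \mathbb Ea_N^2\to(\theta^m\lambda^{2m})^2 .
$$

Since $\theta^m\lambda^{2m}=(ws^2)^{1/\kappa}<\varepsilon$, condition (2.1) holds with probability $1-o(1)$.

In Model 0, consider the event that the $U_i$ are distinct, the $V_i$ are distinct, and every $(U_i,V_i)$ is allowed. Its probability is $w-o(1)$. In Model 1, consider the event that the $U_i$ are distinct and all marked. Its probability is $s-o(1)$.

Conditionally on these events, both models have the following description:

- $(U_i)$ and $(V_i)$ are independent uniform tuples of distinct labels;
- the pairs $(U_i,V_i)$ are allowed, and the pairs $(U_i,V_j)$ with $i\ne j$ are allowed independently with probability $\theta$;
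- the pattern equals $g_0$ on visible configurations.

So the view has the same conditional law in both models. For a test $\psi$, let $r$ be the common conditional mean of the function $\tilde\psi$ in Lemma A.2. Then

$$
\operatorname{size}(\psi)\ge wr-o(1),\qquad \sup_{P\text{ satisfying }(2.1)}\mathbb E_P(1-\psi)\ge s(1-r)-o(1).\tag{A.4}
$$

Taking $w=s\uparrow\varepsilon^{\kappa/3}$ proves the risk bound. For tests of size at most $\alpha$, (A.4) gives $\beta^\circ_{n,m}\ge s(1-\alpha/w)$. If $\varepsilon^\kappa\le3\alpha$, take $w=3\alpha$ and $s\uparrow\{\varepsilon^\kappa/(3\alpha)\}^{1/2}$. Otherwise take $s=1$ and $w\uparrow\varepsilon^\kappa$.

*Proof of (ii).* Use the same models with $\theta=1$ and $\lambda=0$, so that $a_N\to0$. When $n<2m$, two $m$-subsets of $[n]$ must intersect. Hence every visible configuration in Model 1 is linked. Conditioning only on distinct labels gives (A.4) with $w=s=1$. Constant tests attain the resulting bounds.

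*Proof of (iii).* Let $n=2m$. Now let $g_0(u,v)$ indicate that an even number of the $2m$ labels in $(u,v)$ are marked.

In Model 0, $\Pi$ is uniform, every $X$-label and every $Y$-label is marked independently with probability $1/n$, and the pattern is $g_0$. In Model 1, $\Pi$ is uniform on the graph of a uniform $\sigma$. The $X$-labels are marked as in Model 0, and the $Y$-label $\sigma(u)$ is marked exactly when the $X$-label $u$ is. The pattern equals $g_0$ on linked configurations and zero elsewhere. Then (2.1) holds for all large $N$.

Consider the event that the labels on each side are distinct, one observation has both labels marked, and no other observed label is marked. Its probability is at least $e^{-2}/n-o(1)$ in Model 0 and at least $e^{-1}-o(1)$ in Model 1. On this event in Model 1, a visible configuration that is not linked uses each observation exactly once. It therefore has exactly one mark, so the pattern agrees with $g_0$ there too. The conditional views again have the same law, and the risk is at least $e^{-2}/(2m)\ge1/(15m)$. ∎

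### A.5. Proof of Theorem 4.3.

The lower bounds follow from Theorem 4.2, and a constant test has risk one. For the first upper bound, apply Theorem 4.1 with $\alpha=\{C\varepsilon\log(e/\varepsilon)\}^{\kappa/3}$ when this is less than one. The risk is then at most $2\alpha$, and the factor $2$ is absorbed into $C$.

For $n=2m$, reject when $\bar p\le\varepsilon^{1/3}$. The size is at most $2^{17}\varepsilon^{2/3}+32/m$ by Theorem 3.3. The type II error is at most $\varepsilon^{2/3}$ by (2.2). ∎

### A.6. Proof of Theorem 4.4.

By Theorem 4.2, only the upper bounds are needed. Fix $\delta\in(0,1)$ and $\alpha'\in(0,\alpha)$. For each $2m$-subset $R$ of $[n]$, let $q_R$ be $\hat S(1)$ computed from the observations in $R$. Let $\Omega$ be the event that $T(I,I)=1$ for all $I$. Define

$$
G=\exp\Big[\kappa\binom n{2m}^{-1}\sum_R\log\{\delta+(1-\delta)q_R\}\Big],\qquad \psi=\mathbb I_\Omega\,\min(1,\alpha'/G).
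$$

*Power.* Under (2.1), $\Omega$ holds almost surely and $\mathbb E_Pq_R\le\varepsilon$. Lemma A.1 with weights $(\kappa/2)/\binom n{2m}$ gives $\mathbb E_P\sqrt G\le(\delta+\varepsilon)^{\kappa/2}$.

The function $v\mapsto\Psi_{\alpha'}(v^2)$ follows the tangent from the origin to the concave curve $1-\alpha'/v^2$, and then follows that curve. It is therefore concave, increasing, and at least $(1-\alpha'/v^2)_+$. By Jensen's inequality,

$$
\mathbb E_P(1-\psi)\le\Psi_{\alpha'}\{(\delta+\varepsilon)^\kappa\}.\tag{A.5}
$$

*Size.* Fix the data and let $\tau$ be uniform. All $o(1)$ terms below are uniform over the data and over $T$. Put

$$
\ell(A,B)=-\log\{\delta+(1-\delta)h_1(A,B)\}\in[0,\log(1/\delta)].
$$

Jensen's inequality within each $R$ gives $G_\tau\ge\exp\{-\kappa\,\mathbb E^*\ell(A,\tau B)\}$. By Lemma 3.1, $\mathbb E^*\ell(A,\tau B)\le\bar\ell+n^{-1/4}$ with probability $1-o(1)$. Writing $w=\mathbb P_\tau(\Omega)$, we obtain

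$$
\mathbb E_\tau\psi\le\alpha' w\,e^{\kappa\bar\ell+o(1)}+o(1).
$$

We claim that $we^{\kappa\bar\ell}\le1+o(1)$. This is immediate if $w<\delta^\kappa$. Otherwise let $\nu$ be uniform on the permutations for which $\Omega$ holds, and let $D_m$ be as in Lemma A.3.

Under $\nu$, given $\tau A$, the restriction $\tau|_A$ is confined to a fraction at most $h_1(A,\tau A)$ of the bijections from $A$ to $\tau A$. By the chain rule for $\mathrm{KL}$, followed by the Cauchy–Schwarz inequality and Lemma 3.1,

$$
D_m\ge\mathbb E_\nu\mathbb E^*\log\frac1{h_1(A,\tau A)}\ge\mathbb E_\nu\mathbb E^*\ell(A,\tau A)\ge\bar\ell-\frac{\log(1/\delta)}{\sqrt{w(n-1)}}.
$$

Lemma A.3 gives $\kappa D_m\le\log(1/w)+o(1)$, which proves the claim. Thus $\operatorname{size}(\psi)\le\alpha$ for all large $m$.

Let $m\to\infty$ in (A.5), and then let $\delta\downarrow0$ and $\alpha'\uparrow\alpha$. This proves the first limit. For the second, take $\alpha=\varepsilon^{\kappa_0/3}/3$, for which $\alpha+\Psi_\alpha(\varepsilon^{\kappa_0})=\varepsilon^{\kappa_0/3}$. ∎

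### A.7. Proofs of Theorem 4.5 and Corollary 4.6.

Suppress $t$. Let $\phi_k$ be the average of $\mathbb I\{T(I,J)\ge t\}$ over all pairs of tuples in $[k]$, disjoint or not. Under $Q$, this is the conditional mean of $\phi$ given the two unordered marginal samples of size $k$.

Jensen's inequality gives $d_k\ge\mathbb E_Q|\phi_k-S|$. Equality is attained by the exact test that equals $\phi S/\phi_k$ when $\phi_k>S$, equals $\phi$ when $\phi_k=S$, and otherwise equals $\phi+(1-\phi)(S-\phi_k)/(1-\phi_k)$. Therefore

$$
d_k^2\le\operatorname{Var}_Q(\phi_k)\le d_k.\tag{A.6}
$$

The conditional mean of $\hat S$ given the two unordered samples of size $n$ is also $\phi_n$. Hence $d_n^2\le\operatorname{Var}_Q(\hat S)$.

Take the Hoeffding decomposition of $\phi_m$ in its $2m$ independent arguments. Let $W_{ab}$ be the total variance of the terms involving $a$ of the $X$'s and $b$ of the $Y$'s. Under any $P$ with the given marginals, $\hat S$ is the U-statistic obtained by symmetrizing the kernel

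$$
\phi_m(x_1,\dots,x_m;\,y_{m+1},\dots,y_{2m}).
$$

Its arguments come from different observations, so this kernel has the same decomposition. Symmetrization preserves each degree and cannot increase its variance. The variance formula for U-statistics (Hoeffding, 1948) gives

$$
\operatorname{Var}_P(\hat S)\le\sum_{a+b\ge1}\frac{\binom{2m}{a+b}}{\binom n{a+b}}W_{ab}\le\sum_{a+b\ge1}(2/\kappa)^{a+b}W_{ab}.\tag{A.7}
$$

This is at most $\operatorname{Var}_Q(\phi_m)\le d_m$.

Next, $\phi_n$ is a two-sample U-statistic with kernel $\phi_m$. Since $\binom ma\ge(m/a)^a$ and $\binom na\le(en/a)^a$,

$$
\operatorname{Var}_Q(\phi_n)=\sum_{a+b\ge1}\frac{\binom ma\binom mb}{\binom na\binom nb}W_{ab}\ge\sum_{a+b\ge1}(e\kappa)^{-(a+b)}W_{ab}.
$$

For $\kappa>2$ we have $2/\kappa=(e\kappa)^{-\gamma}$ with $0<\gamma<1$, and $\sum W_{ab}\le1$. Hölder's inequality and (A.6) bound (A.7) by $d_n^\gamma$. This proves the theorem.

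For the corollary, let $v=\sup_tV(t)$. By bounded convergence, $v$ also bounds the mean squared error of the right limits $\hat S(t+)$. Use monotonicity between the quantiles of $T^\circ$ of orders $j/L$, $1\le j<L$, to obtain

$$
\mathbb E_P\sup_t|\hat S(t)-S(t)|\le1/L+\sqrt{2Lv}
$$

for every integer $L\ge1$. So $v\to0$ implies (iii). Since $\gamma$ increases with $\kappa$, the theorem gives both sufficient conditions. Clearly (iii) implies (ii), and (ii) implies (i) by the first inequality of the theorem. ∎

## REFERENCES

[HP] The source manuscript, with running title *Test of Independence*, on a unified distribution theory for generalized distance correlation and Half-Permutation calibration.

M. Albert, B. Laurent, A. Marrel, and A. Meynaoui. Adaptive test of independence based on HSIC measures. *Ann. Statist.*, 50, 2022.

T. B. Berrett, I. Kontoyiannis, and R. J. Samworth. Optimal rates for independence testing via U-statistic permutation tests. *Ann. Statist.*, 49, 2021.

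T. B. Berrett and R. J. Samworth. Nonparametric independence testing via mutual information. *Biometrika*, 106, 2019.

A. Bristiel and P. Caputo. Entropy inequalities for random walks and permutations. *Ann. Inst. Henri Poincaré Probab. Stat.*, 60, 2024.

E. Carlen, E. H. Lieb, and M. Loss. An inequality of Hadamard type for permanents. *Methods Appl. Anal.*, 13, 2006.

P. Diaconis. *Group Representations in Probability and Statistics*. IMS, 1988.

C. Domingo-Enrich, R. Dwivedi, and L. Mackey. Cheap permutation testing. arXiv:2502.07672, 2025.

D. Edelmann. Approximating the null distribution of generalized distance covariance. arXiv:2608.23793, 2026.

H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 20, 1992.

A. Gretton, K. Fukumizu, C. Teo, L. Song, B. Schölkopf, and A. Smola. A kernel statistical test of independence. *Adv. Neural Inf. Process. Syst.*, 20, 2007.

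W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 19, 1948.

W. Hoeffding. The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.*, 23, 1952.

B. Kim and R. F. Barber. Black-box tests for algorithmic stability. *Inf. Inference*, 12, 2023.

I. Kim, S. Balakrishnan, and L. Wasserman. Minimax optimality of permutation tests. *Ann. Statist.*, 50, 2022.

Y. Luo and R. F. Barber. The limits of assumption-free tests for algorithm performance. arXiv:2402.07388, 2024.

R. Lyons. Distance covariance in metric spaces. *Ann. Probab.*, 41, 2013.

A. Ramdas, R. F. Barber, E. J. Candès, and R. J. Tibshirani. Permutation tests using arbitrary permutation distributions. *Sankhyā A*, 85, 2023.

J. P. Romano. Bootstrap and randomization tests of some nonparametric hypotheses. *Ann. Statist.*, 17, 1989.

L. Rüschendorf. Random variables with maximum sums. *Adv. in Appl. Probab.*, 14, 1982.

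A. Shamir. How to share a secret. *Comm. ACM*, 22, 1979.

L. K. Southworth, S. K. Kim, and A. B. Owen. Properties of balanced permutations. *J. Comput. Biol.*, 16, 2009.

G. J. Székely, M. L. Rizzo, and N. K. Bakirov. Measuring and testing dependence by correlation of distances. *Ann. Statist.*, 35, 2007.

V. Vovk and R. Wang. E-values: calibration, combination and applications. *Ann. Statist.*, 49, 2021.

## APPENDIX: LEMMAS AND PROOFS

### A.8. Lemmas.

The first lemma is the generalized Hölder inequality of Finner (1992).

**LEMMA A.1.** *Let $Z_1,\dots,Z_k$ be independent. For each $j$ in a finite set, let $F_j\ge0$ be a function of $(Z_i)_{i\in R_j}$ and let $w_j>0$. If $\sum_{j:\,i\in R_j}w_j\le1$ for every $i$, then $\mathbb E\prod_jF_j^{w_j}\le\prod_j(\mathbb EF_j)^{w_j}$.*

The next lemma constructs one known statistic that can realize any pattern of values, while revealing only the values that can be evaluated on the sample. It uses additive secret sharing, a standard device in cryptography (cf. Shamir, 1979).

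Fix $N\ge\max(m,n)$. A *configuration* is a pair $c=(u,v)$ of $m$-tuples, each consisting of distinct labels from $[N]$. Let $\mathcal C$ be the set of configurations. A *pattern* is a map $g:\mathcal C\to\{0,1\}$. Given labels $(U_i,V_i)_{i\le n}$, a configuration is *visible* if every $u_k$ occurs among the $U_i$ and every $v_k$ occurs among the $V_i$. The *view* consists of these labels and the restriction of $g$ to the visible configurations.

**LEMMA A.2.** *There is a $\{0,1\}$-valued statistic $T_N$ of $m$ real pairs with the following property. To each pattern $g$ and each law $\Pi$ on $[N]^2$ one can assign a random law $P$, whose observations carry labels $(U,V)\sim\Pi$, such that:*

*(a) if $\Pi$ is a product law, so is $P$;*

*(b) on $m$ pairs from the support of $P_X\times P_Y$, the statistic equals $g$ of their labels if these form a configuration, and equals one otherwise;*

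*(c) for every test $\psi$ there is a function $\tilde\psi\in[0,1]$ of the view, the same for all $(g,\Pi)$, such that the average of $\mathbb E_P\psi$ over $P$ equals $\mathbb E\tilde\psi$.*

The last lemma is an approximate Shearer inequality for permutations. Related sharp inequalities are due to Carlen et al. (2006) and Bristiel and Caputo (2024). We prove the form that we need.

**LEMMA A.3.** *Let $n\ge2m$, and let $\nu$ be uniform on a subset of $\mathfrak S_n$ of density $w>0$. Let $D_k$ be the divergence of the law of $\tau|_A$ under $\nu$ from its law under the uniform distribution, averaged over $k$-subsets $A$. Then*

$$
\kappa D_m\le\log(1/w)+\frac{4(1+\log n)}{wn}.
$$

### A.9. Proofs.

**PROOF OF LEMMA 3.1.** The permutation representation $\varrho$ of $\mathfrak S_n$ on $m$-subsets is an orthogonal sum of inequivalent, absolutely irreducible representations $\varrho_0,\dots,\varrho_m$ (Diaconis, 1988). Here $\varrho_0$ is trivial. For $a\ge1$, $\varrho_a$ has dimension $r_a=\binom na-\binom n{a-1}$, which is at least $n-1$ because $n\ge6$.

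Let $M$ be the matrix with entries $h(A,B)/\binom nm$, and let $M_a$ be its diagonal blocks in this decomposition. Then $M_0=\bar h$ and $\sum_{a\ge1}\|M_a\|_{\mathrm{HS}}^2\le\operatorname{Var}(h)$.

Let $K$ be the identity matrix in the first case of the lemma. In the second case, let it be the transition matrix from a set to a uniform disjoint set. In both cases $K$ is symmetric, stochastic, and commutes with $\varrho$. So it acts on the $a$th component as a scalar $\theta_a\in[-1,1]$, with $\theta_0=1$. The average in question equals

$$
\operatorname{tr}\{M\varrho(\tau)K\}=\sum_{a=0}^m\theta_a\operatorname{tr}\{M_a\varrho_a(\tau)\}.
$$

By Schur orthogonality, its mean is $\bar h$ and its variance is $\sum_{a\ge1}\theta_a^2\|M_a\|_{\mathrm{HS}}^2/r_a$. ∎

**PROOF OF LEMMA A.2.** Identify the finite set $[N]\times\{0,1\}^{\mathcal C}$ with a subset of $\mathbb R$, and put $T_N=0$ if some argument lies outside it. For arguments $x_k=(u_k,a_k)$ and $y_k=(v_k,b_k)$ whose labels form a configuration $c$, put

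$$
T_N=\sum_{k=1}^m\{a_k(c)+b_k(c)\}\bmod2 .
$$

If the labels do not form a configuration, put $T_N=1$.

Given $g$, draw tables $\mathsf a_z,\mathsf b_z\in\{0,1\}^{\mathcal C}$, $z\in[N]$, uniformly subject to

$$
\sum_{k=1}^m\{\mathsf a_{u_k}(c)+\mathsf b_{v_k}(c)\}=g(c)\bmod2\qquad\text{for all }c=(u,v)\in\mathcal C.
$$

Let $P$ be the law of $X=(U,\mathsf a_U)$ and $Y=(V,\mathsf b_V)$, where $(U,V)\sim\Pi$. Properties (a) and (b) are immediate.

The table entries belonging to different configurations are independent. For a given $c$, the only constraint is one parity condition on $2m$ bits. If $c$ is not visible, at least one of these bits is unobserved, so the observed entries for $c$ are independent and uniform. If $c$ is visible, their law is determined by $g(c)$. Thus the conditional law of the data given $g$, $\Pi$ and the labels depends only on the view. Take $\tilde\psi$ to be the corresponding conditional mean of $\psi$. ∎

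**PROOF OF LEMMA A.3.** We have $D_0=0$ and $D_n=\log(1/w)$. Put $\Delta_k=D_{k+1}-D_k$, and fix $0\le k<m\le j<n$. Let $A$ be a uniform $k$-set, let $i$ be uniform outside $A$, and put $L=n-k$. Let $\pi_i$ be the law of $\tau(i)$ under $\nu$ given $\tau|_A$. Let $\mu$ be uniform on the $L$ values outside $\tau A$. The chain rule gives $\Delta_k=\mathbb E\,\mathrm{KL}(\pi_i\|\mu)$.

To compute $\Delta_j$, also reveal $\tau$ on a uniform set of $j-k$ further indices other than $i$. Given $\tau|_A$, a value $y\notin\tau A$ remains unused with probability

$$
\pi_i(y)+\{1-\pi_i(y)\}\frac{n-j-1}{L-1}.
$$

So the uniform law on the unused values averages to $(1-\eta)\mu+\eta\pi_i$, where

$$
\eta=\frac{j-k}{(L-1)(n-j)}\le\frac1{n-j}.
$$

Joint convexity of $\mathrm{KL}$ and the inequality $\log(1+z)\le z$ give

$$
\Delta_j\ge\mathbb E\,\mathrm{KL}\{\pi_i\,\|\,(1-\eta)\mu+\eta\pi_i\}\ge\Delta_k-\eta\,\mathbb E\chi^2(\pi_i\|\mu).\tag{A.8}
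$$

To bound the last term, condition on $A$ and $\tau|_A$, and work in $L^2$ of the uniform law on the extensions of $\tau|_A$. Let $w_A$ be the fraction of extensions in the support of $\nu$. Let $F$ be the conditional density of $\nu$, so that $\|F\|^2=1/w_A$. For $i\notin A$, put $F_i=\mathbb E\{F-1\mid\tau(i)\}$. Then $\|F_i\|^2=\chi^2(\pi_i\|\mu)$.

Sampling without replacement gives $|\langle F_i,F_{i'}\rangle|\le\|F_i\|\|F_{i'}\|/(L-1)$ for $i\ne i'$. Hence $\|\sum_iF_i\|^2\le2\sum_i\|F_i\|^2$. Since $\sum_i\|F_i\|^2=\langle F,\sum_iF_i\rangle$, the Cauchy–Schwarz inequality yields $\sum_i\|F_i\|^2\le2/w_A$.

Finally, $\mathbb E_\nu(1/w_A)\le1/w$ and $L\ge n/2$. Thus (A.8) gives

$$
\Delta_k\le\Delta_j+\frac4{wn(n-j)}.
$$

Average over $k<m$ and sum over $m\le j<n$ to obtain

$$
(\kappa-1)D_m\le D_n-D_m+\frac{4(1+\log n)}{wn},
$$

which is the assertion. ∎
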